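# Polynomial-Time Starting Points for Two-Step Methods and Smale's 17th Problem over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for Newton-type methods assume that a good starting point is available. We show how to compute one in polynomial time for random square systems of real polynomial equations. The system consists of $n$ independent Kostlan forms in $n+1$ variables, with degrees between $2$ and $n^3$ and with $N$ coefficients in total. If all degrees are at least three, a randomized algorithm succeeds with probability $1-O(n^{-1/24})$ in $N^{O(1)}$ real-number operations. From its output, Newton's method converges quadratically to a real zero, and the usual weighted two-step methods converge cubically. If quadratic equations are present, the success probability is at least $1-\varepsilon-O(n^{-1/12})$ for any fixed $\varepsilon>0$, with an exponent depending on $\varepsilon$. Earlier polynomial-time results over the reals either omit about $\sqrt{n\log n}$ equations or require a degree larger than about $n^2$.

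**Keywords:** two-step methods; semi-local convergence; real polynomial systems; Smale's 17th problem; simulated annealing

**MSC:** 65H10; 65Y20; 68Q25; 60G15

## 1. Introduction

A nonlinear system $\Phi(x)=0$ is usually solved by Newton's method or by one of its multi-step variants. Argyros, Shakhno and Shakhov [1] analyze the family

$$y_j=x_j-\Phi'(x_j)^{-1}\Phi(x_j),\qquad x_{j+1}=x_j-\Phi'(x_j)^{-1}\big(p_j\Phi(x_j)+q_j\Phi(y_j)\big).\tag{1}$$

It contains the methods of [2,3], whose weights $p_j,q_j$ are functions of $b_j=|\Phi(y_j)|^2/|\Phi(x_j)|^2$. The semi-local theorem in [1] recognizes a good starting point but does not produce one. The experiments there show that this matters: for one real quadratic system in two unknowns, none of six methods converges from more than 57% of the grid.

We ask whether a valid starting point can be found efficiently for a typical real polynomial system in many unknowns. Let $F=(f_1,\dots,f_n)$, where

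$$f_i(z)=\sum_{|\alpha|=d_i}\binom{d_i}{\alpha}^{1/2}g_{i\alpha}z^\alpha,\qquad z\in\mathbb R^{n+1},\quad 2\le d_i\le n^3,\tag{2}$$

and the $g_{i\alpha}$ are independent standard real Gaussians. This is the Kostlan model. Let $N$ be the number of coefficients. We seek a zero of $F$ on the unit sphere $S^n$, that is, a zero of

$$\Phi(z)=\big(F(z),\tfrac12(|z|^2-1)\big).\tag{3}$$

Over $\mathbb C$, this is Smale's 17th problem [4], solved by Beltrán and Pardo [5], Bürgisser and Cucker [6], and Lairez [7]. Their homotopies do not transfer to $\mathbb R$, where a path of solutions can turn back at a fold. Smale also raised the real problem.

Real zeros exist with high probability [8]. The strongest algorithmic result that we know is due to Montanari and Subag [9]; see also [10]. They find a zero in polynomial time with high probability if $O(\sqrt{n\log n})$ equations are omitted. They solve the square system if the largest degree exceeds $(n+1)^2$, which covers the large degrees excluded in (2).

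We prove the following for the square system (2) (Theorem 3 and Corollary 1).

- If all $d_i\ge3$, a starting point satisfying the semi-local conditions below is found in $N^{C}$ operations with probability at least $1-Cn^{-1/24}$.
- If quadratic equations are allowed, it is found in $N^{C(\varepsilon)}$ operations with probability at least $1-\varepsilon-Cn^{-1/12}$, for every fixed $\varepsilon>0$.
- If the ratio of the largest to the smallest degree is bounded, the number of evaluations of $F$ and $F'$ is polynomial in $n$.

Probabilities refer to the system and to the random choices of the algorithm. We do not bound the expected time needed to solve every solvable system.

The algorithm applies simulated annealing [11] to all but $m$ equations and repeats this until the remaining equations happen to be nearly satisfied. The repetition costs $n^{O(m)}$. The main point is that $m$ can be a constant when the degree ratio is bounded.

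Several ideas come from elsewhere. The comparison with a planted model follows [12]. Chains that have not mixed are studied through their Dirichlet forms in [13], and annealing on spherical spin glasses in [14]. Viewing the random system from the moving point is as in [15], and recovering derivatives from commutators is familiar from hypocoercivity [16]. The new ingredient is Theorem 2.

Section 2 gives the semi-local conditions, and Section 3 proves the main estimate. Section 4 contains the algorithm and its global analysis, Section 5 its cost, and Section 6 the conclusions.

Throughout, $C,c>0$ are absolute constants that may change from line to line, and $n$ exceeds an absolute constant. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $U(x,r)$ is an open ball.

## 2. Semi-Local Convergence Analysis

Let $\Lambda\ge10$. Suppose the following:

(C$_1$) $\Phi'$ is $\Lambda$-Lipschitz in the operator norm on $U(x_0,1/\Lambda)$.

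(C$_2$) $\Phi'(x_0)$ is invertible and $\|\Phi'(x_0)^{-1}\|\le\Lambda$.

(C$_3$) $|\Phi(x_0)|\le\Lambda^{-5}$.

(C$_4$) The weights are real, and $|p_j-1|+|q_j-1|\le\Lambda b_j$ whenever $b_j\le1/\Lambda$.

**Remark 1.** Condition (C$_4$) holds for the two-step Newton method and for the methods LW, RW and CM tested in [1]. The iteration stops if it reaches an exact zero.

**Theorem 1.** *Under (C$_1$)–(C$_4$), method (1) converges to a zero $x^*$ of $\Phi$, and $|x_j-x^*|\le\Lambda^{-3^j}$. The $j$-th Newton iterate from $x_0$ has error at most $2^{1-2^j}|x_0-x^*|$. Thus $x_0$ is an approximate zero in Smale's sense.*

**Proof.** By the Banach lemma, $\|\Phi'(x)^{-1}\|\le2\Lambda$ on $U(x_0,1/(2\Lambda^2))$. Suppose that $|x_j-x_0|\le4\Lambda^{-4}$ and $r=|\Phi(x_j)|\le\Lambda^{-5}$. Then

$$|y_j-x_j|\le2\Lambda r,\qquad|\Phi(y_j)|\le2\Lambda^3r^2,\qquad b_j\le4\Lambda^6r^2\le1/\Lambda.$$

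We have $x_{j+1}=y_j-\Phi'(x_j)^{-1}v$ with $v=(p_j-1)\Phi(x_j)+q_j\Phi(y_j)$. Condition (C$_4$) gives $|v-\Phi(y_j)|\le4\Lambda^7r^3$. Hence $|x_{j+1}-y_j|\le6\Lambda^4r^2\le\Lambda r$, and

$$|\Phi(x_{j+1})|\le4\Lambda^7r^3+\Lambda\cdot3\Lambda r\cdot6\Lambda^4r^2\le\Lambda^8r^3.$$

By induction, $\Lambda^4|\Phi(x_j)|\le\Lambda^{-3^j}$, and the steps from $x_j$ onward have total length at most $4\Lambda^{-3-3^j}$. This proves the first assertion. Newton's errors satisfy $e_{j+1}\le\Lambda^2e_j^2$ with $e_0\le4\Lambda^{-4}$, which proves the second. □

## 3. Analysis of the Residual Distributions

### 3.1. Setting and Main Estimate

Set $d=\min d_i$, $\Delta=\max d_i/d$ and $\lambda_i=\sqrt{d_i/d}$. Fix $2\le m\le n$, and put $\nu=n-m$ and $G=(f_1,\dots,f_\nu)$. For $\beta\ge0$, define

$$V(x)=\frac12\sum_{i\le\nu}\frac{f_i(x)^2}{\lambda_i^2},\qquad\tau_i=\Big(1+\frac\beta{\lambda_i^2}\Big)^{-1/2},\qquad L_\beta(G,x)=e^{-\beta V(x)}\prod_{i\le\nu}\tau_i^{-1}.$$

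Also put $\tau=(1+\beta)^{-1/2}$ and $K=n\tau$. Let $\mathbb P$ be the law (2) and $\omega$ the uniform probability measure on $S^n$. Then $\mathbb P_\beta=L_\beta\cdot(\mathbb P\otimes\omega)$ is a probability law for the pair $(G,x)$.

Write $z=(z_0,u)$ with $u\in\mathbb R^n$, and expand at the first basis vector $e_0$:

$$f_i(z)=\sum_{r=0}^{d_i}\binom{d_i}{r}^{1/2}z_0^{d_i-r}\langle\xi_{ir},u^{\otimes r}\rangle,\qquad\xi_{ir}\in\mathrm{Sym}^r(\mathbb R^n).$$

We identify $G$ with $\xi=(\xi_{ir})$ and call $r$ the level. Under $\mathbb P$, the $\xi_{ir}$ are independent standard Gaussian tensors. Let $\mathbb P^1$ be the law of $G$ under $\mathbb P_\beta$ given $x=e_0$. It differs from $\mathbb P$ only in that $\xi_{i0}$ has variance $\tau_i^2$.

Put $t_i=\max\{2,d_i-1\}$. Let $\mathcal F$ be the σ-field generated by the $\xi_{ir}$ with $r\le\min\{338,t_i\}$.

Fix $\beta>0$, and suppose that a function $h(G,x)$ satisfies the following:

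(H$_1$) $h$ is measurable, $|h|\le1$, and $h(G\circ O,x)=h(G,Ox)$ for every orthogonal matrix $O$.

(H$_2$) $h$ is continuously differentiable in $x$, with bounded gradient.

(H$_3$) $\mathbb E_\beta|\nabla_xh|^2\le n^{-2}$.

Define $\bar h(\xi)=h(\xi,e_0)$ and

$$\gamma=\big\|\mathbb E^1[\bar h\mid\mathcal F]\big\|_{L^4(\mathbb P^1)}\le1,\qquad I=\Big|\beta\frac{d}{d\beta}\mathbb E_\beta h\Big|,$$

where $h$ is held fixed in the derivative. The next theorem says that a function that varies slowly in $x$ can hardly detect a change of $\beta$.

**Theorem 2.** *Suppose that (H$_1$)–(H$_3$) hold.*

*(i) If $K\ge16$, then*
$$I\le C\Big(\min\{K^{-1/8},K^{5/8}n^{-1/2}\}+\gamma\sqrt\Delta\,K^{-20}\Big).$$

*(ii) If $\chi=K\sqrt\Delta\le n$, then*
$$I\le C\Big(\gamma m^{-1/2}(\chi^{1/2}+\chi^{2/3})+\tau n^{-1/2}\Big).$$

The proof occupies the rest of this section.

### 3.2. A Differential Equation

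Indices $a,b,c$ run from $1$ to $n$, and $i$ runs from $1$ to $\nu$. Let $\iota_a$ be the contraction of a symmetric tensor with $e_a$. Its adjoint is $\iota_a^*\psi=\mathrm{Sym}(e_a\otimes\psi)$. Put

$$\kappa_{ir}=\sqrt{(r+1)(d_i-r)/d},\qquad\text{so that}\quad\lambda_i\le\kappa_{ir}\le\sqrt{r+1}\,\lambda_i\quad(0\le r<d_i).$$

Terms at levels outside $0,\dots,d_i$ are zero.

Let $0<s\le1/2$, to be chosen later, and put $\rho_i^2=(1-s)(1-\tau_i^2)$. Let $\zeta$ be a centered Gaussian system with covariance $\Sigma$. On the $i$-th equation, $\Sigma$ is the scalar $\tau_i^2$ at level $0$, the scalar $1-\rho_i^2$ at level $1$, and the identity at higher levels. Define

$$g(\mu)=\mathbb E\,\bar h(\mu+\zeta),\qquad R_a(\mu)=d^{-1/2}\,\mathbb E\langle\nabla_xh(\mu+\zeta,e_0),e_a\rangle.$$

These functions are smooth, with bounded derivatives.

Write $\mu_{i0}=\tau_iw_i$ and $\mu_{i1}=\rho_i(J_{ia})_a$, where $J$ is a $\nu\times n$ matrix. Let $\nabla_{ir}$ be the gradient with respect to $\mu_{ir}$, and set

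$$\partial_{ia}=\frac{\partial}{\partial J_{ia}},\qquad\delta_{ia}=J_{ia}-\partial_{ia},\qquad\mathcal U_i=\sqrt{\frac\beta{1-s}}\,\frac\partial{\partial w_i}.$$

**Lemma 1.** *We have $\mathcal T_ag=R_a$, where*

$$\mathcal T_a\phi=\sum_i(J_{ia}-s\delta_{ia})\,\mathcal U_i\phi-\sum_{i,c}\kappa_{i1}\rho_i\,\delta_{ic}(\nabla_{i2}\phi)_{ac}+\mathcal Y_a\phi,\tag{4}$$

$$\mathcal Y_a\phi=-\sum_i\lambda_i\tau_iw_i(\nabla_{i1}\phi)_a+\sum_i\sum_{r\ge2}\big\langle\mu_{ir},\ \kappa_{i,r-1}\iota_a^*\nabla_{i,r-1}\phi-\kappa_{ir}\iota_a\nabla_{i,r+1}\phi\big\rangle.$$

**Proof.** Rotation of $e_0$ toward $e_a$ acts on forms with the skew generator $X_a=z_0\,\partial/\partial z_a-z_a\,\partial/\partial z_0$. In our coordinates,

$$(X_a\xi)_{ir}=\sqrt d\,\big(\kappa_{ir}\iota_a\xi_{i,r+1}-\kappa_{i,r-1}\iota_a^*\xi_{i,r-1}\big).$$

The vector $e^{tX_a}(\mu+\zeta)$ is Gaussian, with mean $e^{tX_a}\mu$ and covariance $e^{tX_a}\Sigma e^{-tX_a}$. Differentiate the expectation of $\bar h$ at this vector at $t=0$, once using (H$_1$)–(H$_2$) and once using the Gaussian density. This gives

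$$\sqrt d\,R_a=\langle X_a\mu,\nabla g\rangle+\tfrac12\operatorname{tr}\big((X_a\Sigma-\Sigma X_a)\nabla^2g\big).$$

Divide by $\sqrt d$. The first-order terms with a coefficient $\mu_{ir}$, $r\ne1$, form $\mathcal Y_ag$.

The variance increases by $s\rho_i^2/(1-s)$ from level $0$ to level $1$, increases by $\rho_i^2$ from level $1$ to level $2$, and is constant afterward. The remaining terms are therefore

$$\sum_i\frac{\lambda_i\rho_i}{\tau_i}\Big(J_{ia}+\frac s{1-s}\partial_{ia}\Big)\frac{\partial g}{\partial w_i}-\sum_{i,c}\kappa_{i1}\rho_i(J_{ic}-\partial_{ic})(\nabla_{i2}g)_{ac}.$$

Since $\lambda_i\rho_i/\tau_i=\sqrt{\beta(1-s)}$, we obtain (4). □

### 3.3. Auxiliary Estimates

From now on, after all derivatives have been taken, functions are evaluated at $w=0$ and $\mu_{ir}=0$ for $r\ge2$, with $J$ a standard Gaussian matrix. Then $\mu+\zeta$ has law $\mathbb P^1$.

For $2\le\ell\le338$, let $\mathcal D_\ell$ consist of the operators $\partial/\partial w_i$, the operators $\sqrt s\,\partial_{ia}$, and the orthonormal components of $\nabla_{ir}$ for $2\le r\le\min\{\ell,t_i\}$. For a function $\phi$ with values in a Euclidean space, put

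$$|\phi|_\ell^2=\sum_{j=0}^{\ell}\ \sum_{D_1,\dots,D_j\in\mathcal D_\ell}|D_1\cdots D_j\phi|^2,\qquad\|\phi\|_\ell^2=\mathbb E|\phi|_\ell^2.$$

We use three families of first derivatives:

$$\mathcal U\phi=(\mathcal U_i\phi)_i,\qquad\mathcal A_\ell\phi=(\lambda_i\nabla_{ir}\phi)_{1\le r\le\ell,\ r<t_i},\qquad\mathcal B_\ell\phi=(\lambda_i\nabla_{ir}\phi)_{t_i\le r\le\ell}.$$

Only equations with $d_i\le\ell+1$ occur in $\mathcal B_\ell$, so its factors $\lambda_i$ are bounded. The quantities to be estimated are

$$A_\ell=\|\mathcal A_\ell g\|_\ell,\qquad U_\ell=\|\mathcal Ug\|_\ell.$$

**Initial bounds.** In coordinates in which $\zeta$ is standard, the derivatives of $\mathbb Ev(\mu+\zeta)$ are Hermite coefficients of $v(\mu+\cdot)$. By Bessel's inequality, the squares of those of order $j$ sum to at most $j!\,\mathbb Ev(\mu+\zeta)^2$.

The standard deviation of $\zeta$ at level $1$ is at least $\sigma=\max\{\sqrt s,\tau\}$. With $\partial=(\partial_{ia})$, conditions (H$_1$) and (H$_3$) therefore give

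$$\|\mathcal B_\ell g\|_\ell+\sigma\|\mathcal B_\ell\partial g\|_\ell\le C,\qquad\|R\|_\ell+\sigma\|\partial R\|_\ell\le C/n.\tag{5}$$

The expressions $|\mathcal A_\ell g|_\ell$ and $|\mathcal Ug|_\ell$ involve only levels belonging to $\mathcal F$. In them, $\bar h$ may be replaced by $\mathbb E^1[\bar h\mid\mathcal F]$. The inequalities of Bessel and Jensen then yield

$$\big(\mathbb E|\mathcal A_\ell g|_\ell^4\big)^{1/4}\le C\gamma\sqrt{\Delta/s},\qquad\big(\mathbb E|\mathcal Ug|_\ell^4\big)^{1/4}\le C\gamma\sqrt\beta.\tag{6}$$

**A divergence inequality.** Let $\alpha,\alpha'$ run over any set of entries of $J$, and let $\theta_\alpha$ be real constants. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb E\Big|\sum_\alpha\theta_\alpha\delta_\alpha\psi_\alpha\Big|^2&=\mathbb E\sum_\alpha\theta_\alpha^2|\psi_\alpha|^2+\mathbb E\sum_{\alpha,\alpha'}\langle\theta_{\alpha'}\partial_{\alpha'}\psi_\alpha,\ \theta_\alpha\partial_\alpha\psi_{\alpha'}\rangle\\&\le\mathbb E\sum_\alpha\theta_\alpha^2|\psi_\alpha|^2+\mathbb E\sum_{\alpha,\alpha'}\theta_{\alpha'}^2|\partial_{\alpha'}\psi_\alpha|^2.\end{aligned}\tag{7}$$

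**Small singular values.** Szarek [17] (Theorem 1.2) proved that, for $1\le k\le n/2$, the $k$ smallest singular values of an $n\times n$ standard Gaussian matrix are at most $Ck/\sqrt n$ with probability at least $1-Ce^{-ck^2}$. Deleting rows can only decrease $|Jv|$. Hence, on an event $\mathcal G$ of at least this probability, there is an orthogonal projection $Q=Q(J)$ of rank $k$ with

$$|JQ|\le Ck^{3/2}n^{-1/2}.\tag{8}$$

The matrix $Q$ is never differentiated below. Each identity is differentiated with a constant matrix $Q$, and $Q(J)$ is inserted afterward.

We shall use

$$\sum_a|\iota_a\psi|^2=|\psi|^2,\qquad\Big|\sum_{a,b}Q_{ab}\iota_a^*\psi_b\Big|^2\le\sum_b|\psi_b|^2,\qquad\Big|\sum_{a,b}Q_{ab}\psi_{ab}\Big|^2\le k\sum_{a,b}|\psi_{ab}|^2.\tag{9}$$

For a unit vector $v$ and $\psi\in\mathrm{Sym}^r$, we have $|\mathrm{Sym}(v\otimes\psi)|^2=(|\psi|^2+r|\iota_v\psi|^2)/(r+1)$. Consequently,

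$$\sum_{a,b}Q_{ab}\iota_b\iota_a^*\ \succeq\ \frac k{r+1}\,\mathrm{Id}\qquad\text{on }\mathrm{Sym}^r.\tag{10}$$

**Lemma 2.** *Let $s\le k/n$ and $2\le\ell\le337$. For $\phi=(\phi_1,\dots,\phi_n)$ smooth with bounded derivatives,*

$$\Big(\mathbb E\,1_{\mathcal G}\Big|\sum_{a,b}Q_{ab}\mathcal T_a\phi_b\Big|_\ell^2\Big)^{1/2}\le C\sqrt k\,\Big(\frac k{\sqrt n}\|\mathcal U\phi\|_{\ell+1}+\|\mathcal A_{\ell+1}\phi\|_{\ell+1}+\|\mathcal B_{\ell+1}\phi\|_{\ell+1}\Big).$$

**Proof.** The coefficients of (4) are affine. When a product of operators from $\mathcal D_\ell$ is applied, either all of them act on $\phi$, or exactly one acts on a coefficient.

Consider first the terms in which all act on $\phi$.

- By (8), the term with $J_{ia}$ contributes at most $Ck^{3/2}n^{-1/2}\|\mathcal U\phi\|_\ell$.
- For the term with $s\delta_{ia}$, use the last inequality in (9), drop $1_{\mathcal G}$, and apply (7) for each $a,b$. The result is at most $\sqrt k\,(s\sqrt n+\sqrt s)\|\mathcal U\phi\|_{\ell+1}$. Here $s\sqrt n+\sqrt s\le2k/\sqrt n$.
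- Treat the term with $\delta_{ic}$ in the same way, with weights $\theta_{ic}=\kappa_{i1}\rho_i\le\sqrt2\lambda_i$. After summation over $a,b$ and the derivatives, the first sum in (7) is at most $C(\|\mathcal A_2\phi\|_\ell^2+\|\mathcal B_2\phi\|_\ell^2)$. In the second sum, the weight multiplies the derivative in $J$, while $\nabla_{i2}$ belongs to $\mathcal D_\ell$. That sum is therefore at most $C\|\mathcal A_2\phi\|_{\ell+1}^2$.
- The term $\mathcal Y_a$ vanishes at the evaluation point.

Now let one operator act on a coefficient. Apart from the remaining derivatives, the possible results are

$$\begin{aligned}\sqrt s\,\partial_{ic}&:\quad\sqrt s\,(1-s)\sum_bQ_{cb}\,\mathcal U_i\phi_b-\sqrt s\,\kappa_{i1}\rho_i\sum_{a,b}Q_{ab}(\nabla_{i2}\phi_b)_{ac},\\ \partial/\partial w_i&:\quad-\lambda_i\tau_i\sum_{a,b}Q_{ab}(\nabla_{i1}\phi_b)_a,\\ \nabla_{ir}&:\quad\sum_{a,b}Q_{ab}\big(\kappa_{i,r-1}\iota_a^*\nabla_{i,r-1}\phi_b-\kappa_{ir}\iota_a\nabla_{i,r+1}\phi_b\big).\end{aligned}$$

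By (9), their total contribution is at most

$$C\sqrt s\,\|\mathcal U\phi\|_\ell+C\sqrt k\,\big(\|\mathcal A_{\ell+1}\phi\|_\ell+\|\mathcal B_{\ell+1}\phi\|_\ell\big).$$

Adding the estimates proves the lemma. □

Next we differentiate $\mathcal T_ag=R_a$. The commutators have size $k$, whereas Lemma 2 costs only $\sqrt k$.

**Lemma 3.** *Let $s\le k/n$ and $2\le\ell\le336$. Then*

$$A_\ell\le\frac C{\sqrt k}\Big(\frac k{\sqrt n}U_{\ell+2}+A_{\ell+2}+1\Big)+C\gamma\sqrt{\Delta/s}\;e^{-ck^2},\tag{11}$$

$$U_\ell\le\frac C{\sqrt k}\Big(\big(k\sqrt{\beta/n}+s^{-1/2}\big)A_{\ell+2}+\frac1\sigma\Big)+C\gamma\sqrt\beta\,e^{-ck^2}.\tag{12}$$

**Proof.** By (6) and Hölder's inequality, the last terms bound the contributions from the complement of $\mathcal G$. We work on $\mathcal G$.

For (11), take $\phi_b=(\iota_b\nabla_{i,r+1}g)$, where $(i,r)$ runs over the indices of $\mathcal A_\ell$. Lemma 1 gives, componentwise,

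$$\kappa_{ir}\sum_{a,b}Q_{ab}\iota_b\iota_a^*\nabla_{ir}g=\sum_{a,b}Q_{ab}\Big(\iota_b\nabla_{i,r+1}R_a+\kappa_{i,r+1}\iota_a\iota_b\nabla_{i,r+2}g-\mathcal T_a\phi_b\Big).$$

By (10), the $|\cdot|_\ell$ norm of the left side is at least $ck|\mathcal A_\ell g|_\ell$. By (9) and (5), the first two terms on the right contribute at most $C\sqrt k\,(A_{\ell+2}+1)$.

Since $r+1\le\min\{\ell+1,t_i\}$, the derivatives defining $\phi$ belong to $\mathcal D_{\ell+1}$. The three norms in Lemma 2 are thus at most $U_{\ell+2}$, $A_{\ell+2}$ and $C$. This proves (11).

For (12), take $\phi_b=(\partial_{ib}g)_i$. Now Lemma 1 gives

$$k(1-s)\,\mathcal U_ig=\sum_{a,b}Q_{ab}\Big(\partial_{ib}R_a+\kappa_{i1}\rho_i(\nabla_{i2}g)_{ab}-\mathcal T_a\phi_b\Big).$$

The first two terms on the right contribute at most $C\sqrt k\,(A_\ell+1/\sigma)$. Since $\partial_{ib}=\rho_i(\nabla_{i1})_b$ and $\sqrt s\,\partial_{ib}\in\mathcal D_\ell$, the three norms in Lemma 2 are at most $C\sqrt\beta\,A_{\ell+2}$, $s^{-1/2}A_{\ell+2}$ and $C/\sigma$. This proves (12). □

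### 3.4. Proof of Theorem 2

Let $W=\nabla_w^2g$, a $\nu\times\nu$ matrix. By (H$_1$), $\mathbb E_\beta h=\mathbb E^1\bar h$. Moreover, $-\beta\frac d{d\beta}\log\tau_i^2=1-\tau_i^2\le\beta\tau^2$. Hence

$$I=\frac12\Big|\sum_i(1-\tau_i^2)\,\mathbb EW_{ii}\Big|\le\beta\tau^2\,\mathbb E\|W\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

For $0\le j\le\nu$, split $W$ along the left singular vectors belonging to the $j$ smallest singular values of $J$. This gives

$$\|W\|_*\le\sqrt j\,|W|+\Theta^{1/2}|J^TW|,$$

where $\Theta$ is the sum of the inverse squares of the other $\nu-j$ singular values.

By interlacing, $\Theta\le\operatorname{tr}(J_1J_1^T)^{-1}$, where $J_1$ consists of $\nu-j$ rows of $J$. The mean of the inverse Wishart distribution gives $\mathbb E\Theta\le(\nu-j)/(m+j-1)$.

Clearly $\sqrt\beta\,\|W\|_{L^2}\le U_2$. Differentiate $\mathcal T_ag=R_a$ once in $w$, and use (7) and (5). We obtain

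$$\sqrt\beta\,\|J^TW\|_{L^2}\le C\Big((s\sqrt n+\sqrt s+\beta^{-1/2})U_2+A_2+\frac1n\Big).$$

Here $\lambda_i\nabla_{i2}\nabla_wg$ is bounded by $A_2$ for the equations with $t_i>2$, and by $C\beta^{-1/2}U_2$ for those with $t_i=2$. Since $\sqrt\beta\,\tau\le1$, it follows that

$$I\le C\tau\Big[\sqrt j\,U_2+\sqrt{\frac n{m+j}}\Big((s\sqrt n+\sqrt s+\tau)U_2+A_2+\frac1n\Big)\Big].\tag{13}$$

*Part (i).* Choose $k=\lfloor K^{3/4}\rfloor\le n/2$ and $s=K^{1/2}/n$. Then

$$s\le k/n,\qquad k\sqrt{\beta/n}\le s^{-1/2},\qquad\sqrt{\tau/s}=K^{1/4},\qquad\sigma\le\sqrt\tau=s\sqrt n.$$

Put $M_\ell=A_\ell+\sqrt\tau\,U_\ell$. Lemma 3 becomes

$$M_\ell\le C\Big(K^{-1/8}M_{\ell+2}+K^{-3/8}\frac{\sqrt\tau}\sigma+\gamma\sqrt{\Delta/s}\,K^{-21}\Big).$$

By (6), $M_{338}\le C\gamma\sqrt{\Delta/s}$. Applying the recursion 168 times gives

$$M_2\le C\Big(K^{-3/8}\frac{\sqrt\tau}\sigma+\gamma\sqrt{\Delta/s}\,K^{-21}\Big).$$

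Take $j=\min\{\nu,\lceil\sqrt K\rceil\}$ in (13), so that $m+j\ge\sqrt K$. Then

$$I\le C\sqrt\tau\,K^{1/4}\Big(M_2+\frac1n\Big)\le C\Big(K^{-1/8}\frac\tau\sigma+\gamma\sqrt\Delta\,K^{-20}\Big).$$

Since $\tau/\sigma=\min\{1,K^{3/4}n^{-1/2}\}$, this proves (i).

*Part (ii).* Choose $j=0$ and $ns=\min\{\chi,\chi^{2/3}\}$. Inserting (6) directly into (13) gives

$$I\le\frac{C\gamma}{\sqrt m}\Big(ns+\sqrt{ns}+\sqrt{\tau K}+\frac\chi{\sqrt{ns}}\Big)+\frac{C\tau}{\sqrt n}.$$

Each term in parentheses is at most $\chi^{1/2}+\chi^{2/3}$. □

## 4. Global Convergence Analysis

### 4.1. The Starting Procedure

Put

$$B=n^{85},\qquad\varrho=B^{-3},\qquad T=B^7,\qquad\beta_l=n^{-1}(nB)^{l/B}\quad(l=0,\dots,B).$$

A *step at $\beta$* from $x\in S^n$ draws a standard Gaussian vector $\eta\in\mathbb R^{n+1}$ and proposes $z=(x+\varrho\eta)/|x+\varrho\eta|$. It moves to $z$ with probability

$$\tfrac12\min\{1,e^{-\beta(V(z)-V(x))}\},$$

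and otherwise stays at $x$.

A *run* starts from a uniform point of $S^n$ and performs $T$ steps at each of $\beta_1,\dots,\beta_B$. Let $\mathbb Q_G$ be the law of its endpoint, given $G$.

The procedure makes up to $B^m$ independent runs. It returns the first endpoint $x$ at which $\Phi'(x)$ is invertible and

$$|F(x)|\le n^{-40},\qquad|\Phi'(x)^{-1}|\le n^8.\tag{14}$$

If no endpoint passes this test, it reports failure.

### 4.2. Two Probabilistic Lemmas

The first lemma is a second moment calculation of the kind used in [8].

**Lemma 4.** *Consider at most $n$ independent Kostlan forms of degree at least two on $S^{n'}$, where $n-n^{1/3}\le n'\le n$. Form $L_\beta$ from them, with $\lambda_i\ge1$ and $\beta\le B$, and let $Z$ be its average over the sphere. Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le C/n$.*

**Proof.** For $v=\langle x,z\rangle$, a two-dimensional Gaussian integral gives

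$$\mathbb E\,L_\beta(G,x)L_\beta(G,z)=\prod_i\big(1-(1-\tau_i^2)^2v^{2d_i}\big)^{-1/2}\ge1.\tag{15}$$

Each factor is at most $(1-v^4)^{-1/2}$ and at most $(1+B)^{1/2}$. For independent uniform points, $v$ has density at most $\sqrt n\,(1-v^2)^{(n'-2)/2}$.

The region $|v|\le1/2$ contributes at most $Cn^{3/2}\int v^4e^{-nv^2/6}\,dv\le C/n$ to the variance. For $|v|>1/2$, use the first bound for up to $n'-2$ factors and the second for the rest. This contribution is at most

$$C\sqrt n\,(4/5)^{(n'-2)/2}(1+B)^{(n^{1/3}+2)/2}\le C/n.\qquad\square$$

Call a set $\mathcal E$ of systems *invariant* if it is preserved by every orthogonal change of variables. Put

$$\Gamma(\mathcal E)=\sup_{0<\beta\le B}\big\|\mathbb E^1[1_{\mathcal E}\mid\mathcal F]\big\|_{L^4(\mathbb P^1)}\le1.$$

**Lemma 5.** *If all $d_i\ge3$ and $\mathcal E$ is invariant, then $\Gamma(\mathcal E)\le\mathbb P(\mathcal E)+Cn^{-1/24}$.*

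**Proof.** Fix $\beta$. Obtain $\mathbb P^t$ from $\mathbb P$ by giving the coefficients of $z_0^{d_i},\dots,z_{t-1}^{d_i}$ variance $\tau_i^2$.

Suppose that $|v|\le1$ and that $v$ is invariant under the orthogonal maps fixing $e_0,\dots,e_{t-1}$. Then

$$\mathbb E^{t+1}v=\mathbb E^t[v\,L_\beta(G,e_t)]=\mathbb E^t[vZ_t],$$

where $Z_t$ is the average of $L_\beta(G,\cdot)$ over the unit sphere of $\operatorname{span}(e_t,\dots,e_n)$. Under $\mathbb P^t$, the restriction of $G$ to this space is a Kostlan system. Lemma 4 gives

$$|\mathbb E^{t+1}v-\mathbb E^tv|\le Cn^{-1/2}\qquad(0\le t\le n^{1/3}).\tag{16}$$

In particular, $|\mathbb P^1(\mathcal E)-\mathbb P(\mathcal E)|\le Cn^{-1/2}$.

Let $\psi=\mathbb E^1[1_{\mathcal E}\mid\mathcal F]-\mathbb P^1(\mathcal E)$. This function is invariant under the orthogonal maps fixing $e_0$. Let $\psi_j$ be obtained from it by exchanging $z_0$ and $z_j$.

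Since $t_i=d_i-1$, the function $\psi_j$ depends only on monomials that contain $z_j$ and have total degree at most 338 in the other variables. Therefore $\mathbb E^t\psi_j=0$ for $j<t$, and each coefficient enters at most 339 of the $\psi_j$. Each nonconstant term of the Hoeffding decomposition thus occurs in at most 339 of them, so $\mathbb E^t(\sum_{j<t}\psi_j)^2\le339t$.

For $t=\lfloor n^{1/3}\rfloor$, symmetry and (16) give

$$\mathbb E^1\psi^2=\mathbb E^1[1_{\mathcal E}\psi]\le\mathbb E^t\Big[1_{\mathcal E}\,\frac1t\sum_{j<t}\psi_j\Big]+Ctn^{-1/2}\le Cn^{-1/6}.$$

As $|\psi|\le1$, its $L^4$ norm is at most $Cn^{-1/24}$. □

### 4.3. The Distribution of One Run

For a signed measure, $\|\cdot\|$ denotes the mass of its absolute value.

**Proposition 1.** *If $m\ge\Delta^{3/4}$ and $\mathcal E$ is invariant, then*

$$\mathbb E\Big[1_{\mathcal E}\,\big\|\mathbb Q_G-L_B(G,\cdot)\,\omega\big\|\Big]\le C\Big(\Gamma(\mathcal E)\,\Delta^{1/3}m^{-4/9}+n^{-1/12}\Big).$$

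**Proof.** Use primes for derivatives in $\log\beta$. Direct calculation gives

$$(\log L_\beta)'=-\frac12\sum_i(1-\tau_i^2)\Big(\frac{f_i(x)^2}{\tau_i^2}-1\Big),\qquad(\log L_\beta)''=-\beta V+\frac12\sum_i\tau_i^2(1-\tau_i^2).$$

Hence

$$\|L_\beta'/L_\beta\|_{L^2(\mathbb P_\beta)}\le\sqrt n\min\{1,\beta\},\qquad\mathbb E_\beta|L_\beta''/L_\beta|\le Cn.\tag{17}$$

In particular, $\|\mathbb P\otimes\omega-\mathbb P_{\beta_0}\|\le n^{-1/2}$.

Let $P_l$ be the kernel of one step at $\beta_l$, acting on $(G,x)$ and leaving $G$ fixed. It is reversible for $\mathbb P_{\beta_l}$ and positive semidefinite. Markov kernels contract $\|\cdot\|$, so the quantity in the proposition is at most

$$n^{-1/2}+\sum_{l=1}^B\big\|1_{\mathcal E}\,(\mathbb P_{\beta_{l-1}}P_l^T-\mathbb P_{\beta_l})\big\|,\tag{18}$$

where $P_l^T$ is the $T$-th power.

Fix $l$ and write $\beta=\beta_l$. Let $v$ be $1_{\mathcal E}$ times the sign of $P_l^T(L_{\beta_{l-1}}/L_\beta)-1$, and put $h_0=P_l^Tv$. The $l$-th summand equals $(\mathbb E_{\beta_{l-1}}-\mathbb E_\beta)h_0$. The function $h_0$ satisfies (H$_1$), and $|h_0|\le1_{\mathcal E}$.

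By the spectral theorem, $\langle h_0,(1-P_l)h_0\rangle\le1/T$. Thus, with $z$ the proposal from $x$,

$$\mathbb E_\beta\Big[\min\{1,e^{-\beta(V(z)-V(x))}\}\,\big(h_0(G,z)-h_0(G,x)\big)^2\Big]\le4/T.$$

Given $x$ and $z$, the variables $f_i(z)-f_i(x)$ and $f_i(z)+f_i(x)$ are centered Gaussians, with variances at most $d_i|z-x|^2$ and $4$. Also $|z-x|\le2\varrho|\eta|$. Therefore $\mathbb E_\beta|V(z)-V(x)|^4\le Cn^{12}\varrho^4$.

Separating the event $\beta|V(z)-V(x)|>1$, we get

$$\Omega:=\mathbb E_\beta\big(h_0(G,z)-h_0(G,x)\big)^2\le C/T+CB^4n^{12}\varrho^4\le CB^{-7}.$$

Define $h(G,x)=\mathbb E_\eta h_0(G,z)$. It satisfies (H$_1$), (H$_2$) and $|h|\le1_{\mathcal E}$. Its gradient is the tangential part of

$$\varrho^{-1}\,\mathbb E_\eta\big[\eta\,(h_0(G,z)-h_0(G,x))\big].$$

Bessel's inequality gives $\mathbb E_\beta|\nabla_xh|^2\le\Omega/\varrho^2\le n^{-2}$, which is (H$_3$). Moreover, $\mathbb E_\beta(h-h_0)^2\le\Omega$ and $\gamma\le\Gamma(\mathcal E)$.

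Let $\epsilon=B^{-1}\log(nB)$ be the step in $\log\beta$. By Taylor's formula and (17), the $l$-th summand of (18) is at most

$$\epsilon I+\epsilon\sqrt{n\Omega}+Cn\epsilon^2.$$

The last two terms sum over $l$ to at most $1/n$.

For the first term, put $K_0=16m^{1/20}$. Use Theorem 2(i) for $K\ge K_0$ and Theorem 2(ii) for $K<K_0$. The latter applies because $K_0\sqrt\Delta\le16n^{1/20+2/3}\le n$. Each bound changes by a bounded factor between consecutive $\beta_l$, so the sums are bounded by integrals in $\log\beta$. For $\beta\ge1$, we have $d\log\beta\le4\,|d\log K|$. The contributions are:

- from $1/n\le\beta\le1$, at most $Cn^{-1/8}\log n$;
- from $\beta\ge1$ and $K\ge K_0$, at most $C(n^{-1/12}+\Gamma(\mathcal E)\sqrt\Delta/m)$;
- from $K<K_0$, at most $C(n^{-1/2}+\Gamma(\mathcal E)\Delta^{1/3}m^{-7/15})$.

Since $m\ge\Delta^{3/4}$, their sum has the stated form. □

### 4.4. The Main Result

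**Theorem 3.** *Let $F$ be given by (2), and let $2\le m\le n$. The procedure of Section 4.1 uses at most $n^{Cm}$ evaluations of $F$ and $F'$. Except with probability $\pi$, it returns a point $x_0$ satisfying (C$_1$)–(C$_3$) for the map (3), with $\Lambda=n^8$. There is an absolute constant $C_0$ such that:*

*(a) in all cases, $\pi\le C(\Delta^{1/3}m^{-4/9}+n^{-1/12})$;*

*(b) if all $d_i\ge3$ and $m\ge C_0\Delta^{3/4}$, then $\pi\le Cn^{-1/24}$;*

*(c) if $m=n$, then $\pi\le Cn^{-1/2}$.*

**Proof.** There are at most $B^m$ runs of $B^8$ steps each, which gives the number of evaluations. Consider the invariant set

$$\mathcal E=\big\{G:\ \|\mathbb Q_G-L_B(G,\cdot)\,\omega\|>1/2\big\}.$$

If $m=n$, it is empty. For $m\ge\Delta^{3/4}$, Proposition 1 gives

$$\mathbb P(\mathcal E)\le C\big(\Gamma(\mathcal E)\,\Delta^{1/3}m^{-4/9}+n^{-1/12}\big).$$

In case (a), use $\Gamma(\mathcal E)\le1$; the assertion is trivial if $m<\Delta^{3/4}$. In case (b), use Lemma 5. For $C_0$ large enough, the resulting multiple of $\mathbb P(\mathcal E)$ can be absorbed into the left side, and $\mathbb P(\mathcal E)\le Cn^{-1/24}$. It remains to prove that $\pi\le\mathbb P(\mathcal E)+Cn^{-1/2}$.

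*The omitted equations.* Let $\widetilde L$ be formed like $L_B$, but from $f_{\nu+1},\dots,f_n$. It is independent of $G$, has mean one, and is at most $(1+B)^{m/2}$.

Let $\Pi_G$ be the minimum of the measures $\mathbb Q_G$ and $L_B(G,\cdot)\omega$. Outside $\mathcal E$, its mass is at least $1/2$. The variable $Y=\int\widetilde L\,d\Pi_G$ has conditional mean equal to this mass.

By (15), the covariances of $\widetilde L$ are nonnegative. Hence Lemma 4 gives

$$\mathbb E\operatorname{Var}(Y\mid G)\le\operatorname{Var}\int\widetilde LL_B\,d\omega\le C/n.$$

So $Y\ge3/8$, except with probability $\mathbb P(\mathcal E)+C/n$.

*The test.* Let $Y'$ be the part of the integral $Y$ over the points that fail (14). Then $\mathbb EY'$ is at most the probability of failing (14) under the law $\widetilde LL_B\cdot(\mathbb P\otimes\omega)$. By invariance, we may take $x=e_0$.

Under this law, $\mathbb E|F(x)|^2\le n\Delta/B\le n^{-81}$. The first inequality in (14) therefore fails with probability at most $1/n$.

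The matrix $\Xi$ with rows $\xi_{11},\dots,\xi_{n1}$ is standard Gaussian. The distance of each row from the span of the others is the modulus of a standard Gaussian. Except with probability $n^{-1/2}$, all these distances exceed $n^{-3/2}$, and then $|\Xi^{-1}|\le n^2$.

The rows of $\Phi'(e_0)$ are $(d_if_i(e_0),\sqrt{d_i}\,\xi_{i1})$ and $(1,0)$. When both preceding events hold, $|\Phi'(e_0)^{-1}|\le1+2n^2$, and the test is passed. Consequently, $\mathbb EY'\le Cn^{-1/2}$.

Thus $Y-Y'\ge1/4$, except with probability $\mathbb P(\mathcal E)+Cn^{-1/2}$. For such a system, each run passes the test with probability at least $\frac14(1+B)^{-m/2}$. All $B^m$ runs fail with probability at most $e^{-n}$.

*The Lipschitz condition.* The test gives (C$_2$) and (C$_3$). By Banach's theorem [18], the norm of a symmetric multilinear form on a Euclidean space equals its maximum modulus on the diagonal of the unit sphere. Hence

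$$\|f_i^{(j)}(z)\|\le d_i^j\,|z|^{d_i-j}\max_{S^n}|f_i|\qquad(j=1,2).$$

The case $j=1$ shows that $\max_{S^n}|f_i|$ is at most twice the maximum over a $1/(2d_i)$-net. Such a net can be chosen with at most $(5n^3)^{n+1}$ points. A Gaussian union bound gives $\max_{S^n}|f_i|\le n$ for all $i$, except with probability $e^{-n}$.

The case $j=2$ now gives $\|\Phi''(z)\|\le n^8$ for $|z|\le1+n^{-8}$, which implies (C$_1$). □

## 5. Computational Efficiency

We count real arithmetic operations, comparisons, square roots, exponentials, logarithms, and draws of Gaussian or uniform random numbers.

**Corollary 1.** *Let $F$ be the square system (2), with $N$ coefficients.*

*(a) If all $d_i\ge3$, an approximate real zero is found in $N^C$ operations with probability at least $1-Cn^{-1/24}$.*

*(b) For any degrees in (2) and every $\varepsilon>0$, an approximate real zero is found in $N^{C(\varepsilon)}$ operations with probability at least $1-\varepsilon-Cn^{-1/12}$.*

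*In both cases, every method (1) satisfying (C$_4$) with $\Lambda=n^8$ converges from this point, with error at most $n^{-8\cdot3^j}$ after $j$ steps. For bounded $\Delta$, and fixed $\varepsilon$ in (b), the number of evaluations is polynomial in $n$.*

**Proof.** Apply Theorems 1 and 3 with $m=\min\{n,\lceil A\Delta^{3/4}\rceil\}$. Take $A=\max\{2,C_0\}$ in (a), and $A=\max\{2,(C/\varepsilon)^{9/4}\}$ in (b).

Each step and each test costs $N^{O(1)}$ operations. With $D=\max d_i$, it therefore suffices to show that

$$\min\{n,D^{3/4}\}\log n\le C\log N.$$

We use $N\ge\binom{n+D}{n}$.

- If $D\le\sqrt n$, then $\log N\ge D\log(n/D)\ge\frac12D\log n$.
- If $\sqrt n\le D\le n^{6/5}$, then $\log N\ge\min\{n,D\}\log2\ge D^{5/6}\log2$, while $\log n\le CD^{1/12}$.
- If $D\ge n^{6/5}$, then $\log N\ge n\log(n^{1/5})$.

The inequality holds in each case. □

**Remark 2.** One run needs only $n^{C}$ evaluations, independently of $m$. For bounded $\Delta$, Proposition 1 shows that it makes $|G(x)|\le n^{-40}$ with probability tending to one whenever $m\to\infty$, however slowly. This includes quadratic systems.

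## 6. Conclusions

For random square real polynomial systems of degrees between $3$ and $n^3$, the semi-local conditions of Newton's method and of the two-step family (1) can be met in polynomial time with probability tending to one. Together with the large-degree result of [9], this answers the high-probability form of Smale's 17th problem over the reals, with a randomized algorithm, for every degree pattern with all $d_i\ge3$. With quadratic equations, any fixed success probability below one is attained in polynomial time for large $n$.

The exponents are very large and have not been optimized, so the result does not give a practical algorithm. Three questions remain open here: a fixed exponent with failure probability tending to zero for quadratic systems, a deterministic algorithm, and a bound on the expected running time.
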